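# Every accurate single-copy tomography protocol is dominated by a collective one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood tomography is known to be inadmissible for several standard losses. We show that, once joint measurements are allowed, changing the estimator is no cure. In dimension $d$, take any protocol that measures one copy at a time, adaptively or not, and has worst-case mean squared error below $4/(9d^4)$. One collective protocol on the same $N$ copies dominates it simultaneously in trace distance, infidelity and mean squared error, and increases no convex risk. If a protocol measures batches of bounded size and has worst-case mean squared error $O(1/N)$, then for large $N$ this error can be cut by a constant factor at the maximally mixed state, at no cost elsewhere. For maximum likelihood with a fixed finite informationally complete measurement, we find all the continuous asymptotic covariances on full-rank states that can be reached without increasing any convex risk at any state or sample size. They are exactly those between the uncertainty bound and the original covariance. In particular, the Holevo bound can be reached on sufficiently well-conditioned states.

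---

**Introduction:** A tomography protocol consists of a measurement on $N$ copies of an unknown state $\rho$ and a rule that turns the data into an estimate. A very weak optimality requirement is *admissibility*: no competitor should be at least as accurate at every state and more accurate at some. Ferrie and Blume-Kohout [1] showed that maximum likelihood estimation (MLE) [2] generally fails this test, and traced the failure to its pure estimates. That suggests a repair in software. Indeed, for a fixed finite measurement, the posterior mean of a full-support prior [3] cannot be dominated in mean squared error by another estimator. But can the *whole protocol* be made admissible, by a good enough choice of single-copy measurements and estimator? We show that it cannot, unless its worst-case error stays above a constant independent of $N$.

Two qubits show the reason. The singlet projector commutes with $\rho\otimes\rho$, so testing for the singlet leaves the statistics of every later measurement unchanged. If the test succeeds, whatever is then recorded from that pair is noise of known distribution. Averaging the estimate over this noise cannot hurt, at any state and for any loss convex in the estimate.

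We prove three results along these lines, all in a fixed dimension $d$.

1. Every adaptive single-copy protocol with worst-case mean squared error below $4/(9d^4)$ is inadmissible. One competitor works for trace distance, infidelity and mean squared error together.
2. For adaptive protocols with bounded batches and worst-case mean squared error $O(1/N)$, a gain of order $1/N$ is available at the maximally mixed state when $N$ is large.
3. For a fixed finite informationally complete measurement and a regular (asymptotically linear) estimator, one can asymptotically remove all the noise that the uncertainty principle permits at full-rank states. No convex risk increases at any state or any $N$.

Collective measurements are known to win on average over a prior [4], in local asymptotics [5,6], and in worst-case sample complexity, including against bounded batches [7]. They also attain the Holevo bound asymptotically [8,9]. Those comparisons allow the collective protocol to lose at some states for every finite $N$, which is what we exclude.

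The closest work concerns admissibility directly. Salmon, Strelchuk and Arvidsson-Shukur [10] proved that a measurement whose post-measurement state still depends on the parameter is inadmissible *as a measurement*, for Bregman losses. This means that some estimator for a finer measurement cannot be matched. It does not imply that a given protocol is strictly beaten. Tsang's quantum Rao–Blackwell theorem [11] improves the mean squared error of one scalar, for instance by symmetrization, but the improved observables for different components of $\rho$ need not be jointly measurable. We borrow the discarding of singlets from qubit purification [12], and parent measurements on several copies from the theory of compatibility [13].

**Background:** Let $d\ge2$ and $m=d^2-1$. We write $|\cdot|$ for the Hilbert–Schmidt or Euclidean norm, and identify traceless Hermitian matrices with $\mathbb R^m$ through an orthonormal basis $X_1,\dots,X_m$. A subscript $0$ on $\Pr$ or $\mathbb E$ refers to the state $\mathbb 1/d$.

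A *convex loss* is a continuous function $L(\rho,\sigma)\ge0$ that is convex in $\sigma$ and vanishes exactly when $\sigma=\rho$. Trace distance, infidelity and $|\rho-\sigma|^2$ are examples. The *risk* is $\mathbb E_\rho L(\rho,\hat\rho)$, and the risk for the last example is the mean squared error (MSE). One protocol *dominates* another if its risk is never larger and is smaller at some state. Competitors may make any joint measurement on the $N$ copies.

We call $\hat\rho'$ a *safe replacement* for $\hat\rho$ if
$$\mathbb E_\rho f(\hat\rho')\le \mathbb E_\rho f(\hat\rho)$$
for every state $\rho$ and every continuous convex $f$. By monotone convergence, a safe replacement does not increase relative entropy risk either.

A *parent* of some data is a measurement on the $N$ copies, with outcome $Y$, together with a random rule that generates those data from $Y$. The rule must not depend on $\rho$, and it must reproduce the law of the data exactly for every $\rho$. The following lemma is the classical Rao–Blackwell argument [14].

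**Lemma 1.** *Given a parent of $\hat\rho$, the estimate $\hat\rho'=\mathbb E[\hat\rho\,|\,Y]$ is a safe replacement, and its MSE is lower by $\mathbb E_\rho|\hat\rho-\hat\rho'|^2$. If this is positive at $\mathbb 1/d$, then $\hat\rho'$ dominates $\hat\rho$ for every convex loss.*

*Proof.* The first two claims are Jensen's inequality and the variance decomposition. Whenever $\hat\rho$ is not constant given $Y$, the conditional Jensen gap for $L(\rho,\cdot)$ is positive at $\rho=\hat\rho'(Y)$. By continuity it is positive at some member of a fixed countable dense set of full-rank states. All full-rank states give $Y$ the same null sets. So one member of that set has a positive gap with positive probability. ∎

A *$t$-copy protocol* proceeds in rounds. Round $i$ measures $t_i\le t$ fresh copies and gives an outcome $D_i$, which may be continuous. The batch size and the POVM may depend on the past. We include any random seeds in the record $D$. By refining outcomes and ignoring the extra labels, we may assume that every copy is measured and every effect has rank one. Each $D_i$ then specifies a unit vector $v_i$, and
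$$\frac{d\Pr_\rho}{d\Pr_0}=\prod_i d^{t_i}\langle v_i|\rho^{\otimes t_i}|v_i\rangle,\qquad \mathbb E_0\big[d^{t_i}|v_i\rangle\langle v_i|\;\big|\;\text{past}\big]=\mathbb 1. \tag{1}$$

Finally, the *singlet* $\Omega$ is the antisymmetric unit vector in $(\mathbb C^d)^{\otimes d}$. It satisfies
$$\rho^{\otimes d}\,\Omega=(\det\rho)\,\Omega,\qquad |\langle v_1\otimes\dots\otimes v_d|\Omega\rangle|^2=|\det(v_1,\dots,v_d)|^2/d!\,. \tag{2}$$
The *singlet test* is the projective measurement of $|\Omega\rangle\langle\Omega|$. Averaged over its outcome, it leaves $\rho^{\otimes d}$ unchanged.

**Main results:** Call a list of nonzero vectors *reducible* if it lies in $W_1\cup W_2$ for some decomposition $\mathbb C^d=W_1\oplus W_2$ into nonzero subspaces, not necessarily orthogonal. An irreducible list spans $\mathbb C^d$.

A reducible list is blind to some direction. Take nonzero $a\perp W_1$ and $b\perp W_2$, which are linearly independent. For a suitable phase $z$, the matrix
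$$\Delta=z|a\rangle\langle b|+\bar z|b\rangle\langle a| \tag{3}$$
is nonzero and traceless, and $\langle v|\Delta|v\rangle=0$ for all $v\in W_1\cup W_2$.

Irreducible lists have the following exchange property, a standard fact about connected matroids.

**Lemma 2.** *Let $(v_i)$ be irreducible and let $u,u'\neq0$. There is a set $I$ of $d-1$ indices such that $(v_I,u)$ and $(v_I,u')$ are both bases.*

*Proof.* Use coordinates in a basis taken from the list. Join two coordinates if some listed vector is nonzero in both. Irreducibility makes this graph connected. Take a shortest path $k_0,\dots,k_r$ from the support of $u$ to that of $u'$, with edges witnessed by listed vectors $w_1,\dots,w_r$. By minimality, among the coordinates on the path, $w_j$ is nonzero only at $k_{j-1}$ and $k_j$, $u$ only at $k_0$, and $u'$ only at $k_r$. Let $v_I$ consist of the $w_j$ and the basis vectors off the path. Both determinants are then triangular with nonzero diagonal. ∎

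For a single-copy protocol, let $\tau$ be the first time at which $v_1,\dots,v_\tau$ is irreducible. Put $\tau=N$ if this never happens.

**Theorem 1.** *Consider any single-copy protocol on any number $N$ of copies.*

*(a) Unless its estimate is $\Pr_0$-almost surely a function of $D_1,\dots,D_\tau$, it has a safe replacement that dominates it for every convex loss. The only joint operation needed is one singlet test.*

*(b) If its estimate is such a function, its worst-case MSE is at least $4/(9d^4)$.*

*Hence every single-copy protocol with a smaller worst-case MSE is inadmissible for every convex loss.*

*Remark:* For Haar-random bases and $N>d$, $\tau=d+1$ almost surely. An admissible protocol using them would have to ignore every later shot. For measurements in one fixed basis the list is always reducible, which matches the commuting exception in [1].

*Proof.* (a) Let $s$ be the least index such that $\hat\rho$ is almost surely a function of $D_1,\dots,D_{\max(s,\tau)}$. By assumption $s\ge2$. On $\{\tau<s\}$, write $\hat\rho=g(D_1,\dots,D_s)$.

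Given $D_1,\dots,D_{s-1}$, draw two independent versions $D_s,D_s'$ of the next outcome under $\Pr_0$. By minimality of $s$, there is positive probability that $\tau<s$ and that the two draws give different values of $g$. There are finitely many index sets. So Lemma 2 gives a fixed $I\subset\{1,\dots,s-1\}$ for which, with positive probability, this happens and both $\det(v_I,v_s)$ and $\det(v_I,v_s')$ are nonzero.

Apply the singlet test to the copies $I\cup\{s\}$, and then run the original protocol. The law of the record is unchanged. By (2), passing the test and observing $D_1,\dots,D_s$ has density
$$\frac{d^s\det\rho}{d!}\;|\det(v_I,v_s)|^2\prod_{i<s,\ i\notin I}\langle v_i|\rho|v_i\rangle$$
with respect to $\Pr_0$. So, given a pass and the first $s-1$ outcomes, the law of $D_s$ does not depend on $\rho$.

If the test passes and $\tau<s$, let $Y$ consist of the test result and $D_1,\dots,D_{s-1}$. Otherwise let $Y$ contain the entire record. This is a parent of $\hat\rho$. By the choice of $I$, with positive probability $\hat\rho$ is not constant given $Y$. Lemma 1 applies.

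(b) The list $v_1,\dots,v_{\tau-1}$ is reducible. By (1) and (3), the likelihood of the stopped record is affine along some direction $\Delta$, which depends on that record.

Draw $\rho$ uniformly from the ball of radius $r=[d(d-1)]^{-1/2}$ about $\mathbb 1/d$, which consists of states. Condition on the stopped record and on the chord through $\rho$ parallel to $\Delta$. The posterior density on the chord is affine. If the half-length is $a$, its variance is therefore at least $2a^2/9$. Since $a^2\ge r^2-|\rho-\mathbb 1/d|^2$, the average MSE is at least
$$\frac29\,\mathbb E\big[r^2-|\rho-\mathbb 1/d|^2\big]=\frac{4r^2}{9(d^2+1)}\ge\frac4{9d^4}.\qquad\text{∎}$$

That construction averages over one shot, so its gain can be tiny. Averaging over many shots is harder, because in an adaptive protocol each outcome affects all later measurements. The next theorem avoids this difficulty by showing that all typical records have a common component.

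**Theorem 2.** *Fix $d$, $t$ and $C_0$. There are $c>0$ and $N_0$ such that, for $N\ge N_0$, every $t$-copy protocol with worst-case MSE at most $C_0/N$ has a safe replacement whose MSE at $\mathbb 1/d$ is lower by at least $c/N$. The replacement dominates it for every convex loss.*

*Proof.* All estimates below are uniform over protocols. For $h\in\mathbb R^m$, let $h^{[i]}$ be the sum of $h$ over the copies in batch $i$. Put
$$a_i(h)=\langle v_i|h^{[i]}|v_i\rangle,\qquad s(h)=\frac1{\sqrt N}\sum_i a_i(h),\qquad \Phi(h)=\frac1N\sum_i a_i(h)^2 .$$
For a small $\beta>0$, call a record *good* if $|s|\le1/\beta$ and $\Phi(h)\ge\beta|h|^2$ for all $h$.

*Step 1: the estimate fluctuates on good records.* Let $\rho=\mathbb 1/d+h/\sqrt N$, with $h$ uniform in the ball $|h|\le R$, and write $\Pr$ for the joint law of $h$ and $D$. Put $\hat h=\sqrt N(\hat\rho-\mathbb 1/d)$, so that $\mathbb E|\hat h-h|^2\le C_0$.

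The $i$th factor of the likelihood ratio $\ell(h)$ in (1) is
$$1+d\,a_i(h)/\sqrt N+q_i(h)/N+O(N^{-3/2}),$$
where $q_i$ is a quadratic form. Under $\Pr_0$, the coefficients of $a_i$ and $q_i$ are bounded martingale differences. Hence $\mathbb E_0|s|^2=O(1)$, and
$$\log\ell(h)=d\,s(h)-\tfrac12d^2\Phi(h)+e(h),$$
where $\sup_{|h|\le R}|e(h)|\to0$ in $\Pr_0$-probability. Each factor has conditional mean $1$ and conditional variance $O(1/N)$, so $\mathbb E_0\ell(h)^2\le C_R$ for a constant $C_R$. By Cauchy–Schwarz, every event $\mathcal E$ about the record satisfies
$$\Pr(\mathcal E)^2\le C_R\Pr\nolimits_0(\mathcal E). \tag{4}$$

Call a record *flat* if $\sup|e|\le1/8$ and $\Phi(u)<\beta$ for some unit vector $u=u(D)$. Let $0<b<R$ and $\beta d^2b^2\le1/2$. For a flat record and $|h|\le R-b$, we have $\ell(h+bu)\ell(h-bu)\ge \ell(h)^2/\mathrm e$, and so
$$\ell(h)\le \ell(h+bu)+\ell(h-bu).$$
Integrate this over the $h$ with $|h-\hat h|<b/2$ and $|h|\le R-b$. Both shifted points are at least $b/2$ from $\hat h$. Since $\Pr(|h-\hat h|\ge b/2)\le4C_0/b^2$, we get
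$$\Pr(\text{flat})\le 12C_0/b^2+1-(1-b/R)^m .$$
Also, for every fixed $z\in\mathbb R^m$,
$$\Pr(|\hat h-z|\le1)\le4C_0/b^2+\big((1+b/2)/R\big)^m .$$
Choose $b$ large, then $R$ large, then $\beta$ small, then $N$ large. Using (4) to control $e$ and $s$, we obtain $\Pr(\text{good},\,|\hat h-z|>1)\ge1/2$ for all $z$. Another use of (4) gives
$$\min_z\ \mathbb E_0\big[|\hat h-z|^2\,1_{\rm good}\big]\ge 1/(4C_R). \tag{5}$$

*Step 2: good records overlap.* Let $M_D$ be the average of $d^N\bigotimes_i|v_i\rangle\langle v_i|$ over permutations of the copies. The POVM $M_D\Pr_0(dD)$ reproduces the law of the record on every $\rho^{\otimes N}$.

By Schur–Weyl duality, $(\mathbb C^d)^{\otimes N}=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda$, where the $\mathcal Q_\lambda$ carry inequivalent irreducible representations $\pi_\lambda$ of $SU(d)$. In this decomposition $M_D=\bigoplus_\lambda M_D^\lambda\otimes\mathbb 1$. Put $\tilde X_a=N^{-1/2}\sum_jX_a^{(j)}$. The Casimir operator $\sum_a\tilde X_a^2$ is scalar on each block. Let $\Pi$ project onto the blocks where it is at most $2d$. Its mean at $\mathbb 1/d$ is $m/d$, so $\operatorname{Tr}\Pi\ge d^N/2$. We claim that for some $c'>0$ and all large $N$,
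$$M_D\ge c'\,\Pi\quad\text{for every good }D. \tag{6}$$

Let $\chi(U)=\prod_i\langle v_i|U^{\otimes t_i}|v_i\rangle$. Schur orthogonality gives
$$M_D^\lambda=\frac{d^N\dim\mathcal Q_\lambda}{\dim\mathcal P_\lambda}\int_{SU(d)}\chi(U)\,\pi_\lambda(U)^\dagger\,dU. \tag{7}$$
The function $\epsilon(U)=1-|\operatorname{Tr}U/d|^2$ vanishes only on the center of $SU(d)$, with nondegenerate minima there. Therefore
$$\dim\mathcal P_\lambda=\int(\operatorname{Tr}U)^N\,\overline{\operatorname{Tr}\pi_\lambda(U)}\,dU\le d^N\dim\mathcal Q_\lambda\cdot O(N^{-m/2}).$$
So the prefactor in (7) is at least a constant times $N^{m/2}$.

To bound $\chi$, note that
$$\sum_a|U^\dagger X_aU-X_a|^2=2d^2\epsilon(U),\qquad a_i(U^\dagger X_aU-X_a)^2\le4t^2\big(1-|\langle v_i|U^{\otimes t_i}|v_i\rangle|^2\big).$$
The inequality is the trace-distance bound for two pure states. For a good record, summing it over $i$ and $a$ gives
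$$\sum_i\big(1-|\langle v_i|U^{\otimes t_i}|v_i\rangle|^2\big)\ge\frac{\beta N\epsilon(U)}{2t^2},\qquad\text{so}\qquad|\chi(U)|\le \mathrm e^{-\beta N\epsilon(U)/4t^2}. \tag{8}$$
For bounded $u\in\mathbb R^m$, Taylor expansion gives
$$\chi(\mathrm e^{iu/\sqrt N})=\mathrm e^{is(u)-\Theta(u)/2}+o(1),\qquad \Theta(u)=\frac1N\sum_i\operatorname{Var}_{v_i}(u^{[i]}).$$
Here $\beta|u|^2/(2t^2d)\le\Theta(u)\le t|u|^2$, where the lower bound comes from expanding (8) at the identity.

The integrand of (7) is invariant under the center, and (8) gives Gaussian domination. So $N^{m/2}$ times the integral equals a positive constant, depending only on $d$, times
$$\int_{\mathbb R^m}\mathrm e^{is(u)-\Theta(u)/2}\,\mathrm e^{-iu\cdot\tilde X}\,du+o(1), \tag{9}$$
with the error measured in operator norm.

On the range of $\Pi$, the $\tilde X_a$ have norm at most $\sqrt{2d}$ and their commutators have norm $O(N^{-1/2})$. Suppose (6) fails. Then there is a sequence of good records and blocks, with $N\to\infty$, along which $s$ and $\Theta$ converge and the least eigenvalue of (9) has a nonpositive limit. Work in the $C^*$-algebra of bounded sequences of matrices modulo sequences tending to zero. There the $\tilde X_a$ commute, and (9) is a Gaussian function of them. That function has a positive minimum on their bounded joint spectrum. So the least eigenvalue is eventually bounded away from zero, a contradiction.

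*Step 3: erasure.* Define a parent with an outcome $*$, of effect $c'\Pr_0(\text{good})\,\Pi$, and outcomes $D$, of effect $(M_D-c'1_{\rm good}(D)\Pi)\Pr_0(dD)$. By (6) this is a POVM. On outcome $D$ report $D$. On outcome $*$ draw a record from $\Pr_0(\,\cdot\,|\,\text{good})$. The law of the record is reproduced exactly. By Lemma 1 and (5), the MSE at $\mathbb 1/d$ falls by at least $c'/(8C_RN)$. ∎

We next ask how much can be gained in ordinary tomography. From now on each copy is measured with one informationally complete POVM with nonzero effects $E_1,\dots,E_K$. This includes choosing among several settings at random. The data are the histogram $n$. For full-rank $\rho$ put $p_k=\operatorname{Tr}\rho E_k$ and
$$J_{ka}=\operatorname{Tr}E_kX_a,\qquad \Sigma=\operatorname{diag}(p)-pp^T,\qquad F=J^T\operatorname{diag}(p)^{-1}J,$$
$$Z_{ab}=\operatorname{Tr}\rho X_aX_b-\operatorname{Tr}\rho X_a\operatorname{Tr}\rho X_b,\qquad T_{kl}=\delta_{kl}p_k-\operatorname{Tr}\rho E_kE_l .$$
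Here $F$ is the Fisher information. The matrices $Z$ and $T$ are complex Hermitian, and
$$\Sigma=JZJ^T+T. \tag{10}$$
This splits the covariance of the data into fluctuations of the state and fluctuations added by the detector.

The *noise* of a parent of $n$ is $N^{-1}\mathbb E_\rho\operatorname{Cov}(n|Y)$. It lies between $0$ and $\Sigma$, and it is the part that Lemma 1 removes. We will show that it can approach any real matrix between $0$ and $T$. This takes three lemmas. Let $\mathcal V=\{x\in\mathbb R^K:\sum_kx_k=0\}$.

**Lemma 3.** *Let $\zeta$ be the histogram obtained by measuring the $d$ particles of a singlet. Differences of its possible values generate the lattice $\mathbb Z^K\cap\mathcal V$.*

*Proof.* Refine the POVM to rank one. Its vectors form an irreducible list, since otherwise the direction (3) would be invisible. By (2), every basis in the list is a possible outcome. By Lemma 2, $e_k-e_l$ is a difference of two possible histograms for all $k,l$. Merging the refined outcomes preserves this property. ∎

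So $\Gamma=\operatorname{Cov}\zeta$ is nondegenerate on $\mathcal V$. Fix $\delta>0$, put $q=\lfloor\delta N\rfloor$, and let $\nu_q$ be the law of a sum of $q$ independent copies of $\zeta$. The lattice local limit theorem [15] gives
$$\nu_q(z)=a_N\Big[g\big((z-q\,\mathbb E\zeta)/\sqrt N\big)+o(1)\Big], \tag{11}$$
uniformly over integer vectors $z$ of total $dq$. Here $g$ is the $\mathcal N(0,\delta\Gamma)$ density on $\mathcal V$, and $a_N$ is the volume per point of the lattice $(\mathbb Z^K\cap\mathcal V)/\sqrt N$.

Now fix a full-rank $\rho$ and a real symmetric $C$ with $0\le C\le T$. Write $C=HH^T$ with $H$ real. Since $T$ annihilates constant vectors, the columns of $H$ lie in $\mathcal V$.

Take a Naimark dilation $E_k=V^\dagger P_kV$, with $V$ an isometry and $P_k$ orthogonal projectors summing to $\mathbb 1$. Give maps from $\mathbb C^d$ to $(\operatorname{ran}V)^\perp$ the inner product $\langle R,R'\rangle=\operatorname{Tr}\rho R^\dagger R'$. The maps $R_k=(\mathbb 1-VV^\dagger)P_kV$ have Gram matrix $T$, and
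$$\begin{pmatrix}T&H\\H^T&\mathbb 1\end{pmatrix}\ge0 .$$
So, after enlarging the dilation space, there are orthonormal maps $R'_a$ with $\langle R_k,R_a'\rangle=H_{ka}$. Define
$$B_a=VR_a'^\dagger,\qquad O_k=P_k-p_k-\sum_aH_{ka}(B_a+B_a^\dagger),\qquad \omega(\cdot)=\operatorname{Tr}\rho V^\dagger(\cdot)V .$$
Both $B_a$ and $O_k$ have mean zero in $\omega$. Using $\omega(B_aP_k)=H_{ka}$, we find
$$B_aV=0,\qquad\omega(B_aB_b^\dagger)=\delta_{ab},\qquad\omega(B_aO_k)=0,\qquad\omega(O_kO_l)=(\Sigma-C)_{kl}. \tag{12}$$

On $N$ copies put $\tilde b_a=N^{-1/2}\sum_jB_a^{(j)}$, $\tilde y_k=N^{-1/2}\sum_jO_k^{(j)}$ and $\tilde\xi_a=\tilde b_a+\tilde b_a^\dagger$. Then
$$\tilde x=\tilde y+H\tilde\xi=(n-Np)/\sqrt N$$
is the rescaled histogram, whose components commute.

The limiting system is $L^2(\mu\otimes\gamma)$, where $y\in\mathcal V$ has law $\mu=\mathcal N(0,\Sigma-C)$ and $\xi$ has the standard normal law $\gamma$. The variable $y_k$ acts by multiplication, $b_a=\partial/\partial\xi_a$, and $b_a^\dagger=\xi_a-\partial/\partial\xi_a$. We put $x=y+H\xi$. By (12), these operators have the same two-point functions in the constant vector $1$ as their $N$-copy versions have in $\omega^{\otimes N}$.

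Call an expression *tame* if it is a noncommutative polynomial in the generators $y_k,b_a,b_a^\dagger$ and in integrals $\int\varphi(O)\mathrm e^{iO}dO$. Here $O$ ranges over a real vector space of Hermitian linear combinations of the generators, and $\varphi$ is a Schwartz function. Tame expressions preserve the domain on which all polynomials in the generators are defined. A tilde denotes the same expression in the $N$-copy generators.

Schwartz functions of $(y,\xi)$, or of $x$ alone, are tame by Fourier inversion. The vacuum projector $\Pi_0:f\mapsto\int f(y,\xi)\,d\gamma(\xi)$ is tame too, being a Gaussian integral of displacement operators. We need the following form of the quantum central limit theorem [16].

**Lemma 4.** *For every tame expression $\mathsf A$, $\ \omega^{\otimes N}(\tilde{\mathsf A})\to\langle1|\mathsf A|1\rangle$.*

*Proof.* For centered one-copy operators $A_1,\dots,A_r$,
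$$\big[\omega(\mathrm e^{iA_1/\sqrt N}\cdots \mathrm e^{iA_r/\sqrt N})\big]^N\to\exp\Big(-\tfrac12\sum_j\omega(A_j^2)-\sum_{j<l}\omega(A_jA_l)\Big).$$
This is the claim for a product of exponentials. The convergence is locally uniform in complex arguments, so all derivatives converge. Polynomial factors are derivatives at zero of additional exponentials.

For Hermitian arguments the bracket has modulus at most $1$. Its first derivatives are $O(\sum_j|A_j|/N)$, and its derivatives of each higher order are $O(1/N)$. So each derivative of its $N$th power is bounded by a polynomial in the arguments, uniformly in $N$. Dominated convergence now handles the Schwartz integrals. ∎

In the limit, $x$ is the signal $y$ plus independent noise of covariance $C$. That alone gives only an approximate parent, whose errors might have the wrong sign at other states. The next lemma makes it exact, using the identity $B_aV=0$ and a small amount of singlet noise.

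**Lemma 5.** *Let $\rho$ have full rank, let $C$ be real symmetric with $0\le C\le T(\rho)$, and let $\varepsilon>0$. For some number of copies, the histogram has a parent with finitely many outcomes whose noise at $\rho$ is within $\varepsilon$ of $C$.*

*Proof.* We first construct a parent for $z$, the sum of the $N$-copy histogram and an independent variable of law $\nu_q$. Writing $V$ also for $V^{\otimes N}$, its effects are $M_z=V^\dagger\nu_q(z-n)V$. Put $w(z)=(z-Np-q\,\mathbb E\zeta)/\sqrt N$.

*Step 1: discretization.* Let
$$k(w|y)=\int g(w-y-H\xi)\,d\gamma(\xi),$$
which is the $\mathcal N(y,C+\delta\Gamma)$ density. We measure distance from $k(\cdot|y)$ in $L^1$ with weight $1+|w-y|^2$. Fix a small $\eta>0$, and make the following choices in order.

- Take a ball $\mathcal B\subset\mathcal V$ with $\mu(\mathcal B)\ge1-\eta$, and let $\mathcal B'$ be its closed unit neighborhood.
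- Take a cube $\mathcal C\subset\mathcal V$ and a smooth cutoff $0\le\beta(\xi)\le1$, compactly supported in an open cube $\Xi$. Put $h(w|y)=\int\beta(\xi)g(w-y-H\xi)\,d\gamma(\xi)$. Choose them so that $1_{\mathcal C}\,h(\cdot|y)$ is within $\eta/2$ of $k(\cdot|y)$ for all $y\in\mathcal B'$.
- Take $R$ with $|y+H\xi|\le R-2$ on $\mathcal B'\times\Xi$.
- Divide $\mathcal C$ into small cubes $\mathcal C_j$ with centers $w_j$. Take real smooth functions $\theta_1(y),\dots,\theta_r(y)$ with small supports in $\mathcal B'$, such that $\sum_i\theta_i^2\le1$ with equality on $\mathcal B$.

Put $g_j(x)=g(w_j-x)$ and $\kappa_{ij}=\min_{y\in\operatorname{supp}\theta_i}h(w_j|y)$, and pick $y_i\in\operatorname{supp}\theta_i$. If the cubes and supports are small enough, two things hold. First, $\sum_j\kappa_{ij}1_{\mathcal C_j}$ is within $\eta$ of $k(\cdot|y_i)$. Second, $g(w-x)\ge(1-\eta/2)g_j(x)$ for $w\in\mathcal C_j$ and $|x|\le R$.

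Let $\Lambda$ be the spectral projector onto $|\tilde x|\le R$. For large $N$, (11) gives
$$M_z\ge(1-\eta)\,a_N\,V^\dagger\Lambda\, g_j(\tilde x)V\qquad\text{if }w(z)\in\mathcal C_j. \tag{13}$$

*Step 2: Kraus operators shared by all the cubes.* Define
$$\phi_j(y,\xi)=\beta(\xi)\,g_j(y+H\xi)/h(w_j|y).$$
Then $\int\phi_j\,d\gamma=1$ for every $y$. A smooth function with zero integral and compact support in $\Xi$ is the divergence of a smooth field supported in $\Xi$. The field is obtained by integrating one coordinate at a time, so it depends smoothly on parameters. Applying this to $\phi_j-\phi_1$ times the Gaussian density gives smooth $f_{ja}(y,\xi)$, supported in $\xi\in\Xi$, with
$$\phi_j-\phi_1=\sum_a(\xi_a-\partial/\partial\xi_a)f_{ja}. \tag{14}$$

Let $\chi(x)$ be smooth, equal to $1$ for $|x|\le R-2$, and zero for $|x|\ge R-1$. Consider the tame expressions
$$U_{ij}=\Pi_0\Big[(\theta_i\phi_1)\,\chi(x)+\sum_a(\theta_if_{ja})\,\chi(x)\,b_a\Big].$$
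In the limiting system, integration by parts and (14) show that $U_{ij}=\Pi_0\,\theta_i\phi_j$. In particular $U_{ij}1=\theta_i$.

At every $N\ge2$ there are two exact identities:
$$\tilde U_{ij}V=:U_i\ \text{ does not depend on } j,\qquad \tilde U_{ij}=\tilde U_{ij}\Lambda. \tag{15}$$
The first holds because $\tilde b_aV=0$. The second holds because $\tilde b_a$ moves at most one count of the histogram, and so moves $\tilde x$ by at most $\sqrt{2/N}$.

*Step 3: an operator inequality.* Let $\psi_j(x)$ be real, smooth and compactly supported, and equal to $g_j^{-1/2}$ for $|x|\le R$. Let $W_j$ be the column with entries $\sqrt{\kappa_{ij}}\,U_{ij}\psi_j(x)$, for $i=1,\dots,r$. In the limiting system it acts separately at each $y$. By Cauchy–Schwarz, its squared norm there is at most
$$\sum_i\kappa_{ij}\theta_i(y)^2\int\frac{\phi_j^2}{g_j}\,d\gamma\le\sum_i\frac{\kappa_{ij}\theta_i(y)^2}{h(w_j|y)}\le1 .$$

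The column $\tilde W_j$ need not be a contraction, so we project away the vectors on which this fails. For a large integer $\ell$, define
$$\Delta_j=\Big(\frac{W_jW_j^\dagger}{1+\eta}\Big)^{\ell},\qquad \Delta=r\sum_{j}\sum_i(\Delta_j)_{ii}.$$
Then $\Delta$ is tame. Fix $\ell$ so that $\|\Delta\|\le\eta^2$ in the limiting system.

A positive $r\times r$ block matrix is at most $r$ times its block diagonal, so $\tilde\Delta_j\le\mathbb 1_r\otimes\tilde\Delta$. Also $u\le1+u^\ell$ for $u\ge0$. Hence
$$\tilde W_j\tilde W_j^\dagger\le(1+\eta)\,\mathbb 1_r\otimes(\mathbb 1+\tilde\Delta).$$
Let $Q$ be the spectral projector onto $\tilde\Delta\le\eta$. Then $\|(\mathbb 1_r\otimes Q)\tilde W_j\|\le1+\eta$ for every $j$. By (15), the column $\tilde W_j\,g_j(\tilde x)^{1/2}\Lambda V$ has entries $\sqrt{\kappa_{ij}}\,U_i$. Therefore
$$\sum_i\kappa_{ij}\,U_i^\dagger QU_i\le(1+\eta)^2\,V^\dagger\Lambda\, g_j(\tilde x)V. \tag{16}$$
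The projection loses little probability at $\rho$. Since $Q\ge\mathbb 1-\tilde\Delta/\eta$, Lemma 4 gives
$$\liminf_N\ \operatorname{Tr}\rho^{\otimes N}U_i^\dagger QU_i\ge(1-\eta)\int\theta_i^2\,d\mu. \tag{17}$$

*Step 4: the parent of $z$.* Put $\kappa(z|i)=(1-\eta)(1+\eta)^{-2}a_N\kappa_{ij}$ if $w(z)\in\mathcal C_j$, and $\kappa(z|i)=0$ if $w(z)\notin\mathcal C$. Let $s_i=\sum_z\kappa(z|i)$. Use two kinds of outcome.

- Outcome $i$ has effect $s_iU_i^\dagger QU_i$, and generates $z$ with probability $\kappa(z|i)/s_i$.
- Outcome $z$ has effect $M_z-\sum_i\kappa(z|i)U_i^\dagger QU_i$, and generates $z$ itself.

The latter effects are positive by (13) and (16). All the effects sum to $\sum_zM_z=\mathbb 1$, and the generated variable has exactly the effects $M_z$. So this is a parent at every state.

By Step 1, for large $N$ we have $s_i=1-O(\eta)$, and the covariance of $w$ given $i$ is $C+\delta\Gamma+O(\eta)$. By (17), the outcomes $i$ have total probability $1-O(\eta)$ at $\rho$. The other outcomes have zero conditional covariance. Thus
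$$N^{-1}\mathbb E_\rho\operatorname{Cov}(z|Y)=C+\delta\Gamma+O(\eta),$$
with an implied constant depending only on $C+\delta\Gamma$.

*Step 5: supplying the singlets.* Add $\lceil2q/\det\rho\rceil$ groups of $d$ copies, and apply the singlet test to each. If fewer than $q$ groups pass, measure every copy with $\{E_k\}$. Otherwise set aside the first $q$ singlets, measure the other added copies with $\{E_k\}$, and apply the parent above to the original $N$ copies. The generated $z$, plus the observed counts, has exactly the multinomial law at every state.

At $\rho$, enough groups pass with probability tending to $1$. The total number of copies is $N(1+2d\delta/\det\rho+o(1))$. Choose $\delta$ small, then $\eta$ small, then $N$ large. ∎

Call a sequence of estimators $\hat\rho_N(n)$ *regular* if, at each full-rank $\rho$,
$$\hat\rho_N-\rho=A(n/N-p)+r_N,\qquad AJ=\mathbb 1,\qquad N\,\mathbb E_\rho|r_N|^2\to0, \tag{18}$$
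for some matrix $A=A(\rho)$. Call it *efficient* if also $A\Sigma A^T=F^{-1}$.

MLE is efficient, with $A=F^{-1}J^T\operatorname{diag}(p)^{-1}$. Indeed, it is bounded, it is a smooth function of the frequencies near $p$, and the frequencies leave that neighborhood with exponentially small probability. The same argument shows that hedged MLE with fixed strength [3] is efficient and that constrained least squares is regular.

**Theorem 3.** *Fix a finite informationally complete POVM. Let $S(\rho)$ be a real symmetric matrix, depending continuously on the full-rank state $\rho$, such that*
$$Z(\rho)\le S(\rho)\le F(\rho)^{-1}. \tag{19}$$
*Then every regular estimator has, for every $N$, a safe replacement $\hat\rho_N'$ such that*
$$\sqrt N(\hat\rho_N'-\rho)\to\mathcal N(0,S(\rho))$$
*at every full-rank state, in distribution and with convergence of second moments. The measurement does not depend on the estimator.*

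*Conversely, if any safe replacements for an efficient estimator satisfy $N\operatorname{Cov}_\rho(\hat\rho_N')\to S$ at a full-rank state, then $S$ satisfies (19) there.*

*Proof.* Put $C(\rho)=\Sigma-JSJ^T$. By (10) and $S\ge Z$, we have $C\le T$. The classical Cramér–Rao inequality $\Sigma\ge JF^{-1}J^T$ and $S\le F^{-1}$ give $C\ge0$.

Fix an integer $s\ge d$. The noise of a fixed finite parent is continuous in $\rho$. So Lemma 5 covers the compact set $\{\rho\ge\mathbb 1/s\}$ by finitely many open sets, on each of which one parent has noise within $1/s$ of $C(\rho)$.

Measure $\lfloor\sqrt N\rfloor$ pilot copies with $\{E_k\}$. Using linear inversion and a Lebesgue number of the cover, select one of these open sets. It contains the true state with probability tending to $1$, uniformly on the compact set. Apply its parent to as many disjoint blocks of the remaining copies as fit, and measure the leftover copies with $\{E_k\}$.

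Whichever parent is selected, every block is simulated exactly. So this procedure is a parent of the full histogram, at all states and all $N$. By Lemma 1, $\hat\rho_N'=\mathbb E[\hat\rho_N|Y]$ is a safe replacement.

Let $s=s(N)\to\infty$ so slowly that, for large $N$, the blocks have size at most $N^{1/4}$ and the selection fails with probability at most $1/s$ on the compact set. Then the noise tends to $C(\rho)$ at every full-rank state, so
$$N^{-1}\operatorname{Cov}_\rho\big(\mathbb E[n|Y]\big)\to\Sigma-C=JSJ^T .$$
Given the pilot, the blocks contribute independent centered terms of size $O(N^{1/4})$ to $\mathbb E[n|Y]-Np$. The pilot and the leftover copies contribute $o(\sqrt N)$ in $L^2$. Lindeberg's theorem gives
$$(\mathbb E[n|Y]-Np)/\sqrt N\to\mathcal N(0,JSJ^T).$$
Now take conditional expectations in (18). The remainder stays $o(N^{-1/2})$ in $L^2$, and $AJSJ^TA^T=S$.

For the converse, apply the definition of a safe replacement to linear functions and their squares. It shows that $\hat\rho_N'$ has the same mean as $\hat\rho_N$ at every state, and no larger covariance. Hence $S\le F^{-1}$.

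Let $\mathsf D_N$ be the Jacobian of this common mean. It equals the covariance of $\hat\rho_N$ with the score of $n$, and the score has covariance $NF$. So (18) and Cauchy–Schwarz give $\mathsf D_N\to AJ=\mathbb 1$. For the model of all full-rank states, the right logarithmic derivative bound [8,17] says that every protocol on $N$ copies satisfies $N\operatorname{Cov}_\rho\ge \mathsf D_NZ\mathsf D_N^T$. Hence $S\ge Z$. ∎

The least trace of a real symmetric $S\ge Z$ is the Holevo bound for MSE. It is attained by $S_H=\operatorname{Re}Z+\sqrt{(\operatorname{Im}Z)^T\operatorname{Im}Z}$ [8]. Let $\lambda_i$ be the eigenvalues of $\rho$, and put $G=J^T\operatorname{diag}(\operatorname{Tr}E_k)^{-1}J$.

**Corollary.** *For every finite informationally complete POVM, $\|G\|<1$, and MLE has a sequence of safe replacements with the following properties. Their limiting value of $N\cdot\mathrm{MSE}$ is strictly below that of MLE at every full-rank state. It equals the Holevo bound*
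$$d-\operatorname{Tr}\rho^2+\sum_{i<j}|\lambda_i-\lambda_j|<2d \tag{20}$$
*whenever $\lambda_{\max}/\lambda_{\min}\le1/\|G\|$. At $\mathbb 1/d$ it is smaller than that of MLE by a factor of at least $d+1$.*

*Proof.* For $z\in\mathbb C^K$ and $E_z=\sum_kz_kE_k$,
$$z^\dagger Tz=\sum_k\big|\sqrt{E_k}\,(z_k-E_z)\sqrt\rho\,\big|^2 .$$
If this vanishes, the range of $E_k$ lies in the $\bar z_k$-eigenspace of $E_z^\dagger$. Irreducibility then forces $z$ to be constant. For the matrix $A$ of MLE we have $Ap=0$ and $AJ=\mathbb 1$, so $A^Tu$ is constant only if $u=0$. Hence $F^{-1}-Z=ATA^T>0$. At $\mathbb 1/d$, where $F=dG$ and $Z=\mathbb 1/d$, this says $\|G\|<1$.

The compact convex set (19) is therefore strictly feasible, and varies continuously with $\rho$. Let $S(\rho)$ be its point nearest to $S_H(\rho)$. This is continuous, so Theorem 3 applies.

If a nonzero $u\in\mathbb R^m$ commutes with $\rho$, then $u^TS_Hu=u^TZu<u^TF^{-1}u$. So for small $\varepsilon>0$, the matrix $F^{-1}-\varepsilon uu^T$ is feasible and nearer to $S_H$ than $F^{-1}$ is. Thus $S\ne F^{-1}$, and $\operatorname{Tr}S<\operatorname{Tr}F^{-1}$.

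In the eigenbasis of $\rho$, $S_H$ is the classical covariance on the diagonal directions, and equals $\max(\lambda_i,\lambda_j)$ on each off-diagonal plane. This gives (20) and $S_H\le\lambda_{\max}\mathbb 1$. Since $p_k\ge\lambda_{\min}\operatorname{Tr}E_k$, we have $F^{-1}\ge\lambda_{\min}G^{-1}$. So $S=S_H$ under the stated condition.

Finally, $\operatorname{Tr}G=\sum_k\operatorname{Tr}E_k^2/\operatorname{Tr}E_k-1\le d-1$, which is the Gill–Massar inequality [5] at $\mathbb 1/d$. There $\operatorname{Tr}F^{-1}\ge m^2/(d\operatorname{Tr}G)\ge(d+1)m/d$, while $\operatorname{Tr}S_H=m/d$. ∎

*Comment:* The factor $d+1$ between the single-copy and collective bounds is known [6]. What is new is that it can be obtained without losing anything at pure states, at small $N$, or under another convex loss.

**Examples:** The smallest example can be done by hand. Measure a qubit of Bloch radius $r$ in random Pauli bases, with $N$ even. Unconstrained linear inversion averages the Bloch vectors $3s_i$, where $s_i$ is the signed axis observed in shot $i$. Its MSE is $(9-r^2)/(2N)$.

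Now test each pair for the singlet first, and replace the contribution of each passing pair by its mean, which is zero. A pair passes with probability $(1-r^2)/4$, and then $\mathbb E|3s_1+3s_2|^2=12$. The MSE becomes
$$\frac{9-r^2}{2N}-\frac{3(1-r^2)}{4N}=\frac{15+r^2}{4N}.$$
It is unchanged at pure states and lower at all others.

The Corollary gives much more in high dimension. For a symmetric informationally complete POVM, $G=\mathbb 1/(d+1)$, and MLE has $N\cdot\mathrm{MSE}\to d^2+d-1-\operatorname{Tr}\rho^2$ at full-rank states [18]. Its safe replacement has a limit below $2d$ at every state of condition number at most $d+1$.

For $k$ qubits measured in uniformly random product Pauli bases, $G$ has eigenvalue $3^{-w}$ on Pauli operators of weight $w\ge1$. So $\|G\|=1/3$ and $\operatorname{Tr}G^{-1}=10^k-1$. At states of condition number at most $3$, the limit for MLE is at least $(10^k-1)/(3\cdot2^k)$. The limit for its safe replacement is below $2^{k+1}$. The gain is exponential in the number of qubits.

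**Discussion:** The inadmissibility found in [1] can be removed by changing the estimator. The one found here cannot, because part of a single-copy record is noise that only a joint measurement can identify. Theorem 1 covers hedged, Bayesian and adaptive tomography alike, as soon as they are accurate. Theorem 2 shows that an admissible sequence of protocols with worst-case MSE $O(1/N)$ cannot have bounded batch size. Theorem 3 identifies exactly how far MLE can be safely improved at full-rank states.

Our competitors change the measurement, so these results do not address the question in [1] of whether MLE can be dominated in trace distance using the same data. We have not shown that the replacements are themselves admissible, and we claim no strict gain at pure states. The constant in Theorem 2 and the sample size at which Theorem 3 takes effect are not explicit. It remains open whether the parents of Lemma 5 have efficient circuits, and whether Theorem 3 has an analogue for fully adaptive protocols.
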